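# Logarithmically many local measurement bases are strictly informationally complete for algebraic pure states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two measurement bases with transcendental phases distinguish all pure states with algebraic amplitudes from one another. A distant non-algebraic state can nevertheless have the same statistics, and then data of finite precision cannot locate the target. We ask how many fixed bases single out every algebraic pure state among *all* pure states. For $n$ qubits, we prove that $\lfloor\log_2 n\rfloor+3$ explicit bases, consisting of single-qubit measurements only, are sufficient. This covers every output of a Clifford + T circuit. In contrast, more than $n$ local bases are needed if the target may be any pure state, or if the bases are themselves algebraic. When entangling gates are allowed, the answer is exactly three in every dimension $d\ge2$, attained by the computational basis and two phase-shifted Fourier bases. The proof also shows that $\lfloor\log_2\log_2 d\rfloor+3$ random local bases almost surely determine any given pure state of a $d$-dimensional multipartite system among all pure states. The results concern uniqueness from exact probabilities, and give no bound on the number of shots.

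---

The Pauli problem asks which probability distributions fix a pure quantum state [1]. In finite dimension, two orthonormal bases never fix all pure states [2], while four suitable bases do [3–5]. Feng *et al.* [6] found that arithmetic changes this count. If the amplitudes are algebraic numbers, as for every Clifford + T circuit, then the computational basis and one phase-shifted Fourier basis are enough. Xiao and Zhou [7] later reduced the data to a single probability of a product measurement.

In both results, the competing states must be algebraic too. Feng *et al.* exhibit transcendental states that reproduce the two distributions of an algebraic target. They call a scheme *strictly* informationally complete when no pure competitor exists, and they prove strictness for targets with non-negative amplitudes. To our knowledge, the cost of strictness for the whole algebraic class has not been studied.

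The question is most interesting for local bases, in which each qubit is measured separately and without feedback. The local reconstruction schemes of Refs. [8,9] use at least $2n+1$ bases and leave exceptional states. Moreover, no $n$ local bases distinguish all pure states. A shorter list must therefore fail somewhere, and its failures must avoid a dense set of states.

We show that $\lfloor\log_2n\rfloor+3$ explicit local bases achieve this. Three of them already determine almost every pure state. We also show that the two bases of Ref. [6] leave only finitely many pure candidates for each algebraic target. One more basis of the same kind removes all but the correct one, and this count is optimal.

## I. The strict Pauli problem

**Motivation.—** Let $\mathbb P$ be the set of pure states in dimension $d\ge2$, and $\mathbb P_A$ the dense subset of states whose computational-basis amplitudes are algebraic, up to a global phase. For a list of bases, write $\mathbf P(\psi)$ for the vector of all outcome probabilities.

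Suppose that $\psi\in\mathbb P_A$, and that $\mathbf P(\phi)=\mathbf P(\psi)$ for some other pure state $\phi$. Algebraic states close to $\phi$ then fit the data of $\psi$ arbitrarily well. So a promise that the state is algebraic does not remove the ambiguity at any finite precision.

Conversely, suppose that there is no such $\phi$. Since $\mathbb P$ is compact, $\mathbf P(\phi_j)\to\mathbf P(\psi)$ implies $\phi_j\to\psi$. In particular, the pure state that best fits the observed frequencies converges almost surely to $\psi$ as the number of shots grows. Excluding transcendental competitors is thus exactly what makes reconstruction continuous on $\mathbb P_A$.

**Strict information completeness.—** We say that a list of bases *determines* $\psi$ if
$$\phi\in\mathbb P,\quad \mathbf P(\phi)=\mathbf P(\psi)\quad\Longrightarrow\quad|\phi\rangle\langle\phi|=|\psi\rangle\langle\psi|.$$
Following Definition 1 of Ref. [6], the list is *strictly informationally complete* with respect to $\mathbb P_A$ if it determines every $\psi\in\mathbb P_A$.

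**Problem 1.** How many bases, and how many local bases, are needed for strict information completeness with respect to $\mathbb P_A$?

## II. Measurement schemes and their strict information completeness

**Scheme.—** Choose real algebraic numbers $\alpha_{kj}$, for $k\ge1$ and $1\le j\le n$, that are linearly independent over $\mathbb Q$. Square roots of distinct primes will do. The local basis $\mathcal L_k$ measures qubit $j$ along the orthogonal vectors
$$|0\rangle+e^{(1+i)\alpha_{kj}}|1\rangle,\qquad |0\rangle-e^{(-1+i)\alpha_{kj}}|1\rangle. \tag{1}$$

**Theorem 1 (Logarithmically many local bases are strictly informationally complete).**

(a) The first $\lfloor\log_2n\rfloor+3$ bases $\mathcal L_k$ determine every algebraic pure state of $n$ qubits.

(b) Fix any pure state of $\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$, and let $d=\prod_jd_j\ge2$. With probability one, $\lfloor\log_2\log_2d\rfloor+3$ local bases with independent Haar-random factors determine it.

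**Sketch of the proof.—** It suffices to show that all the bases but one leave finitely many candidates. These candidates are algebraic over the parameters already used, so the last basis separates them.

We treat the ket and bra of a candidate as independent complex vectors. An infinite solution set then runs off to infinity. There we find a *fragment*: a ket and bra that reproduce the target's probabilities on at most half of the outcomes, with the ket vanishing on the others.

The total probability retained by a fragment is the pairing of its bra and ket, so it is the same in every basis. Algebraic independence turns this into equality of the *fractions of outcomes* retained. Call the common fraction $\delta$.

Now let one basis approach a relabelled copy of another. The ket inherits the zeros of both, so a suitable relabelling leaves a fraction at most $\delta^2$. The limit is again a fragment, so this smaller fraction holds in every remaining basis. Each basis spent therefore squares $\delta$. After about $\log_2n$ steps, less than one outcome is left, which is impossible. The complete proof is in Methods and Appendix A.

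**Three bases with entangling gates.—** Let $F$ be the Fourier transform on $\mathbb Z_d$, or $H^{\otimes n}$ when $d=2^n$. Put $D=\operatorname{diag}(e^{i\theta_l})$ and $D'=\operatorname{diag}(e^{i\theta'_l})$, and consider
$$\mathcal B_1=\{|x\rangle\},\qquad\mathcal B_2=\{DF|x\rangle\},\qquad\mathcal B_3=\{D'F|x\rangle\}.$$
All angles are real and algebraic, subject to two conditions:

- As in Ref. [6], the differences $\theta_l-\theta_{l'}$ over ordered pairs $l\ne l'$ are distinct.
- No nontrivial rational combination of the $\theta'_l$ lies in the rational span of the $\theta_l$.

The square roots of $2d$ distinct primes satisfy both.

**Theorem 2 (Three bases are strictly informationally complete).** For every $\psi\in\mathbb P_A$, only finitely many pure states share its distributions in $\mathcal B_1$ and $\mathcal B_2$. The list $\mathcal B_1,\mathcal B_2,\mathcal B_3$ determines $\psi$. A single outcome probability of $\mathcal B_3$ is enough.

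No assumption is made on the support of $\psi$. The proof is in Appendix B.

**States that need only a constant number of local bases.—** Call a set $S$ of qubits *correlated* if some Pauli string acting nontrivially on exactly $S$ has nonzero expectation in $\psi$. The empty set is correlated. Let $r(\psi)$ be the least integer such that every set of qubits differs from a correlated set in at most $r(\psi)$ places.

**Theorem 3.** An algebraic $n$-qubit pure state $\psi$ is determined by the first $3^{r(\psi)}+2$ bases $\mathcal L_k$. Moreover, $\mathcal L_1,\mathcal L_2,\mathcal L_3$ determine Haar-almost every pure state.

For a GHZ-like state, every set of even size is correlated, so five bases suffice in the algebraic case. States whose marginals on many qubits are maximally mixed have large $r(\psi)$, and for them we rely on Theorem 1. The proof is in Appendix C.

**Discussions on lower bounds.—**

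**Theorem 4.**

(a) No two bases are strictly informationally complete with respect to $\mathbb P_A$.

(b) For $n\ge2$ qubits, no three local bases are.

(c) Any $n$ local bases fail to distinguish some pair of orthogonal $n$-qubit pure states. If the bases are algebraic, the pair can be chosen algebraic.

Hence Theorem 2 is optimal in every dimension, and Theorem 1(a) is optimal for $n\le3$. Part (c) shows that the logarithmic count needs both a restricted class of targets and transcendental bases.

These bounds are elementary and serve for comparison. Parts (a) and (b) use the equal-dimension obstruction that goes back to Ref. [2]. An analogue of (c) for stabilizer bases appears in Ref. [10].

The local scheme of Ref. [6] uses the computational basis and a basis on the equator of each Bloch sphere. Adding more equatorial bases would not be enough. The states
$$\tfrac12(|00\rangle+|01\rangle+|10\rangle-|11\rangle),\qquad\tfrac12(-|00\rangle+|01\rangle+|10\rangle+|11\rangle)$$
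have the same computational-basis distribution. They are exchanged by complex conjugation followed by $X\otimes X$, which fixes every equatorial product vector up to phase. This is why Eq. (1) leaves the equator.

**Relation to other works.—** Table I compares the guarantees.

| Method | Bases | Local | Targets | Competitors |
|---|---|---|---|---|
| Refs. [3,4] | $4$ | no | all pure | all pure |
| Feng *et al.* [6] | $2$ | no | algebraic pure | algebraic pure |
| Feng *et al.* [6] | $2$ | yes | non-negative amplitudes | all pure |
| Xiao and Zhou [7] | $1$ | yes | algebraic | algebraic |
| Verdeil and Deville [9] | $2n+1$ | yes | almost all pure | all pure |
| Theorem 1 | $\lfloor\log_2n\rfloor+3$ | yes | algebraic pure | all pure |
| Theorem 2 | $3$ | no | algebraic pure | all pure |
| Theorem 3 | $3$ | yes | almost all pure | all pure |

*Table I. Uniqueness from exact probabilities in fixed bases.*

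The use of the Lindemann–Weierstrass theorem comes from Ref. [6]. Exponentials with the factor $1+i$ appear in Ref. [7], and Lemma 6 below is that paper's separation argument over a larger field. Complexifying the set of states is standard in algebraic phase retrieval [11]. The balance of probabilities in a fragment resembles the condition under which critical points of a product of powers of linear forms escape to a boundary [12]. The new steps are the equality of support sizes and its iteration by merging bases.

In optical terms, $\mathcal B_2$ and $\mathcal B_3$ are coded diffraction patterns. Fannjiang [13] proved almost-sure uniqueness for random masks with oversampled patterns. Candès *et al.* [14] used three designed patterns under a nonvanishing assumption. Theorem 2 needs neither oversampling nor nonvanishing.

## III. Discussions

Assuming that the target is algebraic remains useful when nothing beyond purity is assumed about its competitors. With unrestricted bases, the assumption saves at most one basis. With local bases, it lowers the count from more than $n$ to about $\log_2n$.

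For $n\ge4$, we have not found the exact local count, which lies between $4$ and $\lfloor\log_2n\rfloor+3$. By Lemmas 3 and 6, four bases would suffice if three generic local bases never admitted a fragment with proper support. We also do not exclude mixed competitors. Finally, the convergence in Section I is pointwise in the target, and we prove no rate for it.

## Methods

### A. Definitions

Fix the target $\rho=|\psi\rangle\langle\psi|$ and a countable field $K$, with $\overline{\mathbb Q}\subseteq K\subset\mathbb C$, that contains its entries. For algebraic targets, take $K=\overline{\mathbb Q}$.

In Lemmas 2–6, a *basis* is a collection of $d$ rank-one complex matrices $\Pi_x$ with sum $I$. They need not be Hermitian.

**Definition 1 (Solutions and fragments).** Fix a list of bases. A *solution* is a complex matrix $X$ of rank at most one with $\operatorname{tr}(X\Pi)=\operatorname{tr}(\rho\Pi)$ for every $\Pi$ in the list.

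A *fragment* is a pair $(f,g)$, with $f$ a nonzero complex column vector and $g$ a complex row vector, such that every $\Pi$ in the list satisfies
$$\Pi f=0\qquad\text{or}\qquad g\Pi f=\operatorname{tr}(\rho\Pi). \tag{2}$$
Its *support* in a basis is the nonempty set $\{x:\Pi_xf\ne0\}$.

The solutions form an affine algebraic set that contains every pure state with the data of $\rho$. The *transposed problem* is obtained by transposing $\rho$ and all the $\Pi$.

**Definition 2 (Symmetric families).** Let $\Gamma$ be an abelian group of order $d$. A *symmetric family* consists of matrices $\Pi_x(u)$, $x\in\Gamma$, whose entries are rational functions of $u\in\mathbb C^N$ with coefficients in $K$, such that:

1. They form a basis wherever they are defined.
2. For each $t\in\Gamma$, some permutation $u\mapsto u^t$ of the coordinates satisfies $\Pi_x(u^t)=\Pi_{x+t}(u)$.
3. As $x$ and $u$ vary, they span all $d\times d$ matrices.

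A list $u_1,\dots,u_m$ is *generic* if its $mN$ coordinates are algebraically independent over $K$. We write $p_x(u)=\operatorname{tr}(\rho\Pi_x(u))$.

The transpose of a symmetric family is symmetric. All the rational functions above are defined at each $u_k^t$ of a generic list.

### B. Algebraic tools

**Lemma 1 (Lindemann–Weierstrass [15]).** Exponentials of distinct algebraic numbers are linearly independent over $\overline{\mathbb Q}$. Exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent over $\overline{\mathbb Q}$.

We use two consequences of the Nullstellensatz [16]. Consider a polynomial system over a subfield $E\subset\mathbb C$. If it has a complex solution, it has one over the algebraic closure $\overline E$. If it has finitely many complex solutions, all of them lie over $\overline E$.

We also use that the field $\mathbb L=\bigcup_{q\ge1}\mathbb C((s^{1/q}))$ of formal Puiseux series is algebraically closed [16]. The symbol $o(1)$ denotes terms with positive powers of $s$.

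**Lemma 2 (Passing to the limit).** Let $f(s)$ and $g(s)$ be a column and a row vector over $\mathbb L$, with $f(s)=f_0+o(1)$. Let $g_0$ be the coefficient of $s^0$ in $g(s)$, which may also contain negative powers. Let $\Pi$ be a complex rank-one matrix and $p\in\mathbb C$.

If $\Pi f(s)=0$ or $g(s)\Pi f(s)=p$, then $\Pi f_0=0$ or $g_0\Pi f_0=p$.

*Proof.* Write $\Pi=vw$ with $v$ a column and $w$ a row, and suppose $wf_0\ne0$. Then $\Pi f(s)\neq0$, so
$$g(s)v=\frac{p}{wf(s)}=\frac p{wf_0}+o(1).$$
Comparing coefficients of $s^0$ gives $(g_0v)(wf_0)=p$. ∎

### C. Fragments

**Lemma 3 (Infinitely many solutions give a fragment).** Suppose a list has infinitely many solutions. Then it has a fragment, and the transposed problem has a fragment, whose supports are disjoint in each basis. In particular, these supports are proper.

If infinitely many solutions vanish outside a block $V\times V$, both vectors of the first fragment can be taken to vanish outside $V$.

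*Proof.* The solution set, restricted to the block if one is given, contains an irreducible curve. Some matrix entry $\xi$ is nonconstant on it. The function field of the curve is finite over $\mathbb C(\xi)$, so it embeds in $\mathbb L$ over $\mathbb C$ with $\xi\mapsto1/s$. This gives a solution $X(s)$ over $\mathbb L$ that contains a negative power of $s$.

Factor $X(s)=f(s)g(s)$ and rescale the factors so that
$$f(s)=f_0+o(1),\qquad g(s)=s^{-e}\bigl(\gamma+o(1)\bigr),$$
with $f_0,\gamma\ne0$ and $e>0$. In the block case, both factors vanish outside $V$. By Lemma 2, $(f_0,g_0)$ is a fragment. Applying the same lemma to $s^eg(s)^T$ and $s^{-e}f(s)^T$ gives a fragment of the transposed problem with column vector $\gamma^T$.

For each $\Pi$ in the list, $g(s)\Pi f(s)$ is constant. Its coefficient of $s^{-e}$ is therefore $\gamma\Pi f_0=0$. As $\Pi$ has rank one, either $\Pi f_0=0$ or $\Pi^T\gamma^T=0$. ∎

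**Lemma 4 (All supports have the same size).** Let $(f,g)$ be a fragment for a generic list of $m\ge2$ bases from a symmetric family, with supports $A_1,\dots,A_m$. Then $|A_k|/d=gf$ for every $k$.

*Proof.* Put $P_k(u)=\sum_{x\in A_k}p_x(u)$. By Eq. (2),
$$gf=\sum_xg\Pi_x(u_k)f=P_k(u_k).$$
For $k\ne l$, genericity makes $P_k(u_k)=P_l(u_l)$ an identity between rational functions of two independent sets of variables. So $P_k$ is the constant function $gf$. Averaging over relabellings gives
$$gf=\frac1d\sum_{t\in\Gamma}P_k(u^t)=\frac1d\sum_{x\in A_k}\sum_{t\in\Gamma}p_{x+t}(u)=\frac{|A_k|}d.\qquad∎$$

We call $|A_k|/d$ the *density* of the fragment, and use the same term when $m=1$.

**Lemma 5 (Merging two bases squares the density).** Let $u_1,\dots,u_m$ be a generic list from a symmetric family, with $m\ge2$. If it has a fragment of density $\delta$, then $u_1,\dots,u_{m-1}$ has a fragment of density at most $\delta^2$.

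*Proof.* By Lemma 4, each support $A_k$ has size $\delta d$. The mean of $|A_{m-1}\cap(A_m+t)|$ over $t\in\Gamma$ is $\delta^2d$. Fix $t$ with
$$|A_{m-1}\cap(A_m+t)|\le\delta^2d. \tag{3}$$

Let $E'=K(u_1,\dots,u_{m-1})$ and $E=E'(u_m)$. Rescale $(f,g)$ to $(\lambda f,\lambda^{-1}g)$ so that some coordinate of $f$ equals $1$. This condition, together with
$$\Pi_x(u_k)f=0\quad(x\notin A_k),\qquad g\Pi_x(u_k)f=p_x(u_k)\quad(x\in A_k) \tag{4}$$
for $1\le k\le m$, is a polynomial system over $E$. It has a complex solution, so it has one over $\overline E$.

Define a field embedding $E\to\mathbb L$ that fixes $E'$ and sends
$$u_m\longmapsto u(s):=u_{m-1}^t+s\,u_m.$$
This is allowed because the coordinates of $u(s)$ are algebraically independent over $E'$. Indeed, a relation among them would give a relation among the coordinates of $u_m$ on setting $s=1$. Since $\mathbb L$ is algebraically closed, the embedding extends to $\overline E$.

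We obtain vectors $f(s)\ne0$ and $g(s)$ that satisfy Eq. (4) with $u_m$ replaced by $u(s)$. Multiplying them by opposite powers of $s$, we may assume $f(s)=f_0+o(1)$ with $f_0\ne0$. The first $m-1$ bases and their probabilities do not depend on $s$. By Lemma 2, $(f_0,g_0)$ is a fragment for those bases, and its supports satisfy $A'_k\subseteq A_k$.

For $x\notin A_m$, we also have $\Pi_x(u(s))f(s)=0$. Since
$$\Pi_x(u(s))=\Pi_{x+t}(u_{m-1})+o(1),$$
it follows that $\Pi_{x+t}(u_{m-1})f_0=0$. Hence $A'_{m-1}\subseteq A_{m-1}\cap(A_m+t)$, which has size at most $\delta^2d$ by Eq. (3). If $m-1\ge2$, Lemma 4 shows that the other supports have the same size. ∎

**Lemma 6 (One more basis).** Let $u_1,\dots,u_{m+1}$ be a generic list from a symmetric family. If the first $m$ bases have finitely many solutions, then $\rho$ is the only solution for the whole list.

*Proof.* A solution $X$ for the whole list is one of those finitely many solutions. So its entries lie in the algebraic closure of $K(u_1,\dots,u_m)$. The coordinates of $u_{m+1}$ are algebraically independent over that field. Hence $\operatorname{tr}[(X-\rho)\Pi_x(u)]$, which vanishes at $u=u_{m+1}$, vanishes identically. Property 3 of Definition 2 gives $X=\rho$. ∎

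### D. Proof of Theorem 4

Let $M$ be a compact manifold without boundary, of dimension $k\ge1$, and let $\Phi:M\to\mathbb R^k$ be smooth. The set $O$ on which $d\Phi$ has its largest rank is nonempty and open. We claim that each point of $O$ shares its image with another point.

If that rank is less than $k$, the claim follows from the constant rank theorem. If it equals $k$, a point of $O$ alone in its fibre would give a regular value with exactly one preimage. Values outside the compact set $\Phi(M)$ have none. This contradicts the fact that the number of preimages has the same parity at all regular values [17].

(a) Take $M=\mathbb P$, of dimension $2d-2$, and let $\Phi$ list $d-1$ probabilities from each of the two bases. The open set $O$ contains an algebraic state.

(b) Let $M\cong PU(2)$ consist of the states
$$(U\otimes I)\frac{|00\rangle+|11\rangle}{\sqrt2}\otimes|0\rangle^{\otimes(n-2)}.$$
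It has dimension three, and algebraic states are dense in it. Each of the first two qubits is maximally mixed. So in any local basis, the distribution is fixed by one number, the correlation of the first two outcomes. Three local bases thus give a map $\Phi:M\to\mathbb R^3$, and the claim applies.

(c) Let $|v_k\rangle,|w_k\rangle$ be the two vectors that basis $k$ uses on qubit $k$. Consider the orthogonal states
$$\frac1{\sqrt2}\Bigl(\bigotimes_k|v_k\rangle\pm\bigotimes_k|w_k\rangle\Bigr).$$
In basis $k$, the two summands have different outcomes on qubit $k$, so they do not interfere and the sign is invisible. The states can be taken algebraic when the bases are. ∎

## Supplementary Information

### Appendix A. Proof of Theorem 1

Consider a generic list of $m\ge2$ bases from a symmetric family, and suppose it has infinitely many solutions. The two supports in Lemma 3 are disjoint. So the original problem or the transposed problem has a fragment of density at most $1/2$.

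Apply Lemma 5 to that problem $m-1$ times. We reach a fragment for one basis with density at most $2^{-2^{m-1}}$. Its support is nonempty, so
$$2^{m-1}\le\log_2d.$$
This fails for $m=\lfloor\log_2\log_2d\rfloor+2$, and that many generic bases therefore have finitely many solutions. By Lemma 6, a generic list of $\lfloor\log_2\log_2d\rfloor+3$ bases has only the solution $\rho$.

It remains to identify the families and to check genericity.

(a) Take $\Gamma=\mathbb Z_2^n$, $u=(a_1,b_1,\dots,a_n,b_n)$ and
$$W(u)=\bigotimes_{j=1}^n\begin{pmatrix}1&1\\a_j&b_j\end{pmatrix},\qquad\Pi_x(u)=W(u)|x\rangle\langle x|W(u)^{-1}. \tag{5}$$
Exchanging $a_j$ and $b_j$ flips the $j$th bit of $x$, which gives property 2. When $b_j=-1/\bar a_j$, the columns of $W(u)$ are orthogonal and the $\Pi_x(u)$ are the orthogonal projectors onto them. These are dense among product projectors, which span all matrices. So the family is symmetric.

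The basis $\mathcal L_k$ has $a_j=e^{(1+i)\alpha_{kj}}$ and $b_j=-e^{(-1+i)\alpha_{kj}}$. The numbers $(\pm1+i)\alpha_{kj}$ are algebraic and linearly independent over $\mathbb Q$. By Lemma 1, the list is generic over $\overline{\mathbb Q}$. This one list therefore serves every algebraic target, and $\log_2d=n$.

(b) Take $\Gamma=\prod_j\mathbb Z_{d_j}$. Let $u$ consist of the entries of invertible $d_j\times d_j$ matrices $W_j$, and define $\Pi_x(u)$ as in Eq. (5) with $W=\bigotimes_jW_j$. Cyclic shifts of the columns give property 2, and product projectors give property 3.

The unitary group is Zariski dense in the complex matrices. So a nonzero polynomial in the entries of independent Haar unitaries is a nonzero real-analytic function on a connected manifold, and it vanishes with probability zero. There are countably many polynomials over $K$, so the list is almost surely generic. ∎

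### Appendix B. Proof of Theorem 2

Label the coordinates by $\Gamma=\mathbb Z_d$ or $\mathbb Z_2^n$, and write $\langle l|F|x\rangle=\chi_x(l)/\sqrt d$, where the $\chi_x$ are the characters of $\Gamma$. Let $\Pi_x$ be the projectors of $\mathcal B_2$. For any matrix $X$,
$$\operatorname{tr}(X\Pi_x)=\frac1d\sum_{h\in\Gamma}\chi_x(h)\,c_h(X),\qquad c_h(X)=\sum_lX_{l,l+h}\,e^{i(\theta_{l+h}-\theta_l)}. \tag{6}$$

Let $V=\{l:\psi_l\ne0\}$ and $\Delta=V-V$. If $X$ vanishes outside $V\times V$, then $c_h(X)=0$ for $h\notin\Delta$.

The numbers $c_h(\rho)$, $h\in\Delta$, are linearly independent over $\overline{\mathbb Q}$. Indeed, $c_0(\rho)=1$, and each of the others is a nontrivial algebraic combination of exponentials. The exponents are nonzero and none occurs twice, so Lemma 1 applies.

**Finiteness.** Every pure state that matches $\psi$ in $\mathcal B_1$ is supported on $V$. Suppose that $\mathcal B_1,\mathcal B_2$ have infinitely many solutions vanishing outside $V\times V$. Lemma 3 gives a fragment $(f,g)$ vanishing outside $V$, whose support $A$ in $\mathcal B_2$ is nonempty and proper. Then
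$$\operatorname{tr}(fg\,\Pi_x)=\mathbf 1_A(x)\operatorname{tr}(\rho\Pi_x).$$
Expand $\mathbf 1_A(x)=\sum_h\beta_h\chi_x(h)$. The coefficients $\beta_h$ are algebraic, and Eq. (6) gives
$$c_h(fg)=\sum_{h'\in\Delta}\beta_{h-h'}\,c_{h'}(\rho). \tag{7}$$

For $h\notin\Delta$, the left side is zero. The coefficient of $c_0(\rho)$ must then vanish, so $\beta_h=0$.

For $h=0$, the left side is $gf$. The fragment condition in $\mathcal B_1$ gives $gf=\sum_{l:f_l\ne0}\rho_{ll}$, which is an algebraic multiple of $c_0(\rho)$. Hence $\beta_{-h'}=0$ for all nonzero $h'\in\Delta$.

Since $\Delta=-\Delta$, every $\beta_h$ with $h\ne0$ vanishes. So $\mathbf 1_A$ is constant, a contradiction.

**Uniqueness.** Let $X$ be a pure state that matches $\rho$ in $\mathcal B_1$ and $\mathcal B_2$. It belongs to the finite solution set just considered, which is defined over $E=\overline{\mathbb Q}(e^{i\theta_l}:l\in\Gamma)$. So its entries lie in $\overline E$.

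Apply Lemma 1 to $i$ times the $\theta'_l$ and $i$ times a rational basis of the span of the $\theta_l$. It shows that the numbers $e^{i\theta'_l}$ are algebraically independent over $\overline E$.

The diagonals of $X$ and $\rho$ agree. Agreement on the outcome $x=0$ of $\mathcal B_3$ therefore reads
$$\sum_{l\ne l'}(X-\rho)_{ll'}\,e^{i\theta'_{l'}}e^{-i\theta'_l}=0.$$
The Laurent monomials in this sum are distinct, so $X=\rho$. ∎

### Appendix C. Proof of Theorem 3

Use the family in Eq. (5), and identify sets of qubits with elements of $\mathbb Z_2^n$. Put
$$Z_S(u)=\sum_x(-1)^{x\cdot S}\,\Pi_x(u),\qquad C_S(u)=\operatorname{tr}(\rho Z_S(u)).$$
We use three properties:

- $Z_S(u)$ is a product of traceless matrices on the qubits of $S$. It therefore lies in a fixed space of dimension $3^{|S|}$.
- $Z_S(u^t)=(-1)^{t\cdot S}Z_S(u)$.
- If $S$ is correlated, then $C_S\not\equiv0$, since each Pauli string on $S$ is a limit of matrices $Z_S(u)$.

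Let $r=r(\psi)$ and $m=3^r+1$. Suppose that a generic list $u_1,\dots,u_m$ has a fragment $(f,g)$, with supports $A_k$. We show that $A_1$ contains every outcome.

Fix $T$ with $|T|\le r$. The $m$ matrices $Z_T(u_k)$ are linearly dependent over $K(u_1,\dots,u_m)$. Permutations of the $u_k$ are automorphisms of this field, so $Z_T(u_1)$ lies in the span of the others.

For $k\ge2$, the number
$$gZ_T(u_k)f=\sum_{x\in A_k}(-1)^{x\cdot T}p_x(u_k)$$
lies in $E'=K(u_2,\dots,u_m)$. The linear system $\operatorname{tr}(YZ_T(u_k))=gZ_T(u_k)f$, for $k\ge2$, has the complex solution $Y=fg$. It therefore has a solution $Y$ over $E'$. By the linear dependence, this $Y$ also satisfies the equation for $k=1$.

The coordinates of $u_1$ are algebraically independent over $E'$, so that equation is an identity in $u$. Using $p_x=2^{-n}\sum_S(-1)^{x\cdot S}C_S$, it becomes
$$\operatorname{tr}(YZ_T(u))=\sum_S\beta_{S+T}\,C_S(u),\qquad\beta_R=2^{-n}\sum_{x\in A_1}(-1)^{x\cdot R}.$$
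Under $u\mapsto u^t$, the left side is multiplied by $(-1)^{t\cdot T}$, and the term indexed by $S$ by $(-1)^{t\cdot S}$. Hence $\beta_{S+T}=0$ for every correlated $S\ne T$.

By the definition of $r$, every nonzero $R$ can be written as $S+T$ with $S$ correlated and $|T|\le r$. So all nontrivial Fourier coefficients of $\mathbf 1_{A_1}$ vanish, and $A_1=\mathbb Z_2^n$.

Lemma 3 now shows that $3^r+1$ generic bases have finitely many solutions. By Lemma 6, $3^r+2$ generic bases determine $\psi$. The bases $\mathcal L_k$ are generic for every algebraic target, which proves the first statement.

For a Haar-random $\psi$, all Pauli expectations are almost surely nonzero, so $r(\psi)=0$. Almost surely, the real and imaginary parts of the ratios $\psi_x/\psi_0$, $x\ne0$, are also algebraically independent over the countable field generated by the parameters of $\mathcal L_1,\mathcal L_2,\mathcal L_3$. Let $K$ be generated over $\overline{\mathbb Q}$ by these real and imaginary parts. It contains the entries of $\rho$, and the three bases are generic over it. The argument above applies with $r=0$. ∎
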